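\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{booktabs}

\def \R {\mathbb{R}}
\def \Prob {\mathbb{P}}
\def \Spd {\mathrm{SPD}}
\def \Sym {\mathrm{Sym}}
\def \Id {\mathrm{Id}}
\def \D {\mathrm{D}}
\def \calA {\mathcal{A}}
\def \calK {\mathcal{K}}
\def \calL {\mathcal{L}}
\def \calR {\mathcal{R}}
\def \fg {\mathfrak{g}}
\def \fw {\mathfrak{w}}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Linear or lossy: expressivity of SPDNet\\ with unconstrained weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
SPDNet classifies positive-definite matrices by alternating congruences with a rectification of the eigenvalues. With semi-orthogonal weights, it is known to collapse to one hidden layer. We show that, with arbitrary full-rank weights, depth becomes useful at the price of exactly one scalar degree of freedom of the input. On the one hand, wherever the feature map is not an invertible congruence, it loses information on the determinant. The loss obeys an explicit bound that is independent of the depth, the weights and the final classifier. On the other hand, SPDNet approximates every labeling that is constant along one rank-one direction, and hence every labeling of trace-normalized or correlation matrices. As a consequence, it can approach the Bayes risk for two Wishart classes if and only if the difference of their scale matrices is not definite. In particular, no depth allows it to approximate a threshold on the trace. An arbitrarily small leak in the rectifier removes the obstruction, without enlarging any matrix.
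\end{abstract}

\begin{IEEEkeywords}
SPDNet, Positive-definite matrices, Expressivity, Information loss, Bayes risk.
\end{IEEEkeywords}

\section{Introduction}

Covariance matrices are standard descriptors of multichannel signals, notably in brain-computer interfaces \cite{barachant}. The reference deep architecture for such symmetric positive-definite (SPD) data is SPDNet \cite{spdnet}. Its BiMap layers compute $X \mapsto WXW^\top$, where $W$ has full row rank, and its ReEig layers raise all eigenvalues below a threshold $\epsilon$ to $\epsilon$. A matrix logarithm (LogEig) and an affine classifier complete the network.

In practice, SPDNet gains little from depth. This has been attributed to a loss of information across layers \cite{dreamnet} and to the inactivity of the ReEig layers \cite{wilson,maia}. Oswald and Massart \cite{oswald} gave a theoretical explanation: under the usual constraint $WW^\top = I$, Poincar\'e's separation theorem makes every ReEig layer after the first redundant. Their result leaves open whether the fault lies with the constraint or with the layers themselves. They also propose the design of more expressive activations as future work.

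The theory of narrow Euclidean networks does not settle these questions. Networks no wider than their input are not universal in the uniform norm, because their level sets are unbounded \cite{hanin,johnson}. However, this obstruction disappears once errors of small probability are allowed. At that width, in dimension at least two, both leaky ReLU networks \cite{cai} and ReLU networks \cite{kim} are dense in $L^p$ on a cube. These constructions use general affine layers, whereas congruences have no bias and form a small subgroup of the linear maps. Similarly, the universal SPD models of \cite{kratsios} draw their expressivity from a Euclidean network in a tangent space. \\

\noindent \textbf{Contributions:}
We study the architecture of \cite{spdnet,oswald} without the orthogonality constraint. In Section~\ref{sec:loss}, we prove that it is linear or lossy: a decoder can recover $\log\det X$ accurately from the features only if the network is a single congruence on most inputs (Theorem~\ref{thm:loss}). The bound is uniform in the depth, which is impossible for ReLU networks by \cite{kim}. In Section~\ref{sec:univ}, we prove the converse: if one scalar degree of freedom is irrelevant to the task, or if the rectifier leaks, the network is a universal classifier (Theorem~\ref{thm:univ}). In Section~\ref{sec:class}, we give an explicit task on which all SPDNets are close to chance level. We then determine which half-spaces they approximate (Theorem~\ref{thm:half}), and for which pairs of Wishart classes they approach the Bayes risk.

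\noindent \textbf{Notations:} $\Sym(d)$ and $\Spd(d)$ are the sets of symmetric and SPD $d\times d$ matrices, and $\preceq$ is the Loewner order. A matrix is \emph{definite} if it is positive or negative definite. We write $x_+=\max(x,0)$, and $e_i$ for the canonical basis vectors. On $\Spd(d)$, the symbols $\langle\cdot,\cdot\rangle$ and $\nabla$ refer to the affine-invariant metric $\tr(X^{-1}AX^{-1}B)$, with distance $\delta_{\mathrm{AI}}$ and volume $d\nu=\det(X)^{-(d+1)/2}dX$. We let
\[ \calR_X=\{ww^\top : w^\top X^{-1}w=1\}. \]
Each $v\in\calR_X$ has unit norm at $X$ and satisfies $\langle v,\nabla\log\det\rangle=1$.

\section{Problem formulation} \label{sec:prob}

A \emph{feature map} is a map $\Phi:X^0\mapsto X^L$ on $\Spd(d)$ given by
\begin{equation}\label{eq:arch}
X^\ell=g(W_\ell X^{\ell-1}W_\ell^\top),\qquad \ell=1,\dots,L,
\end{equation}
where $W_\ell\in\R^{d^\ell\times d^{\ell-1}}$ has full row rank and $d=d^0\ge\dots\ge d^L$. The activation $g$ applies to each eigenvalue the function
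\[ \sigma(x)=\max\{x,\ \alpha x+(1-\alpha)\epsilon\}, \]
with $\epsilon>0$ and $0\le\alpha<1$. Outside Section~\ref{sec:univ}, we take $\alpha=0$, so that $g$ is the ReEig layer. The batch normalization of \cite{brooks}, with frozen statistics, is a congruence and is therefore covered by \eqref{eq:arch}.

A network is a map $\phi=f\circ\Phi$, where $f$ is a final classifier. A \emph{LogEig classifier} returns the first index $j\in\{1,\dots,K\}$ that maximizes $\tr(A_j\log X^L)+c_j$, for some symmetric matrices $A_j$ and scalars $c_j$.

\begin{definition}
Let $\mu$ be a Borel probability measure on $\Spd(d)$. A Borel labeling $y:\Spd(d)\to\{1,\dots,K\}$ is \emph{attainable} under $\mu$ if $\inf\mu(\phi\ne y)=0$, where the infimum is over all depths, widths, weights and LogEig classifiers.
\end{definition}

Write $V_\ell=W_\ell\cdots W_1$. If all layers are square, we set $B_\ell=\epsilon(V_\ell^\top V_\ell)^{-1}$ and define the \emph{linear region}
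\begin{equation}\label{eq:L}
\calL=\{X : X\succeq B_\ell \text{ for } \ell=1,\dots,L\}.
\end{equation}
It consists of the inputs for which no eigenvalue is ever clipped, so that $\Phi(X)=V_LXV_L^\top$ on $\calL$. If some layer reduces the dimension, we set $\calL=\emptyset$. The \emph{active region} is $\calA=\Spd(d)\setminus\calL$. Note that $X\in\calL$ and $X'\succeq X$ imply $X'\in\calL$.

\section{Loss of information for arbitrary weight matrices}\label{sec:loss}

One ReEig layer is clearly not injective. This says little about deep networks, which could clip very thin slices of the data and store them apart, as ReLU networks do \cite{kim}. We exclude this by controlling volumes along the fibers of $\Phi$.

A \emph{test function} is a nonnegative, compactly supported Lipschitz function on $\Spd(d)$. A bounded Borel vector field $v$ is \emph{compressive} if
\[ \int\langle v,\nabla\varphi\rangle\,d\nu\ge0 \quad\text{for all test functions }\varphi. \]
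For a smooth field, this means that $\operatorname{div}v\le0$.

\begin{lemma}\label{lem:glue}
Let $v_1,v_2$ be compressive, and let $h$ be locally Lipschitz with $\langle\nabla h,v_1-v_2\rangle\ge0$ almost everywhere (a.e.). Then the field equal to $v_1$ on $\{h<0\}$ and to $v_2$ elsewhere is compressive.
\end{lemma}

\begin{proof}
Let $\chi_k=\min\{1,k(-h)_+\}$. Testing $v_1$ with $\chi_k\varphi$ and $v_2$ with $(1-\chi_k)\varphi$, and adding, we get
\begin{multline*}
\int\langle\chi_kv_1+(1-\chi_k)v_2,\nabla\varphi\rangle\,d\nu\\
\ge k\int_{\{-1/k<h<0\}}\varphi\,\langle\nabla h,v_1-v_2\rangle\,d\nu\ge0 .
\end{multline*}
The claim follows by dominated convergence as $k\to\infty$.
\end{proof}

The next result is the structural fact behind all our lower bounds.

\begin{proposition}\label{prop:field}
For every feature map $\Phi$, there is a vector field $v$ with $v=0$ on $\calL$ and $v(X)\in\calR_X$ for a.e.\ $X\in\calA$, such that $(f\circ\Phi)\,v$ is compressive for every bounded Borel function $f\ge0$.
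\end{proposition}

\begin{proof}
\emph{Step 1: one layer.} For $w\ne0$, let $s(X)=1/(w^\top X^{-1}w)$ and $p_w=\log s$. Then $\nabla p_w=s\,ww^\top\in\calR_X$. The derivative of $s$ in the direction $ww^\top$ equals $1$, and so does the derivative of $\log\det$ in the direction $s\,ww^\top$. The divergence of $\nabla p_w$ with respect to $\nu$ is thus $1-(d+1)/2\le0$, and $\nabla p_w$ is compressive.

Lemma~\ref{lem:glue}, applied with $h=h'-h''$, shows that $\nabla\min(h',h'')$ is compressive whenever $\nabla h'$ and $\nabla h''$ are. For a square $V_\ell$, consider
\begin{align*}
h_\ell(X)&=\log\lambda_{\min}(V_\ell XV_\ell^\top)-\log\epsilon\\
&=\min_{\|u\|=1}p_{V_\ell^{-1}u}(X)-\log\epsilon .
\end{align*}
This is a locally uniform limit of minima over finite sets of unit vectors. Their gradients are bounded, and therefore converge weakly to $\nabla h_\ell$. Hence $\nabla h_\ell$ is compressive. For a.e.\ $X$, the smallest eigenvalue $\lambda$ of $V_\ell XV_\ell^\top$ is simple. If $u$ is a unit eigenvector for it, then
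\begin{equation}\label{eq:grad}
\nabla h_\ell(X)=\lambda\,V_\ell^{-1}uu^\top V_\ell^{-\top}\in\calR_X .
\end{equation}

\emph{Step 2: gluing the layers.} Let $\ell_0$ be the largest index with $d^{\ell_0}=d$. If $\ell_0=L$, set $v_{\ell_0+1}=0$. Otherwise, set $v_{\ell_0+1}=\nabla p_w$ for some $w\ne0$ in the kernel of $V_{\ell_0+1}$. For $\ell=\ell_0,\dots,1$, let $v_\ell$ be equal to $\nabla h_\ell$ on $\{h_\ell<0\}$ and to $v_{\ell+1}$ elsewhere. Since $\|\nabla h_\ell\|=1\ge\|v_{\ell+1}\|$ a.e., we have
\[ \langle\nabla h_\ell,\nabla h_\ell-v_{\ell+1}\rangle\ge0 . \]
By Lemma~\ref{lem:glue} and induction, $v=v_1$ is compressive. It vanishes on $\calL$ and belongs to $\calR_X$ a.e.\ on $\calA$.

\emph{Step 3: $\Phi$ is constant along $v$.} The sets $\{h_\ell=0\}$ are null, and we discard them. Let $X\in\calA$, and let $\ell$ be the first index with $h_\ell(X)<0$, or $\ell=\ell_0+1$ if there is none. Near $X$, the earlier layers clip nothing, so that $X^\ell=g(V_\ell XV_\ell^\top)$. Replace $X$ by $X+tv(X)$, with $|t|$ small. If $\ell\le\ell_0$, then by \eqref{eq:grad} this only changes one eigenvalue of $V_\ell XV_\ell^\top$, which stays below $\epsilon$. If $\ell=\ell_0+1$, then $V_\ell XV_\ell^\top$ does not change. In both cases $X^\ell$ is unchanged, and so is $\Phi(X)$.

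The map $\Phi$ is Lipschitz for the Frobenius norm, since $g$ is the projection onto a convex set. If $f\ge0$ is bounded and Lipschitz, then $F=f\circ\Phi$ satisfies $\langle v,\nabla F\rangle=0$ a.e., and
\[ \int F\langle v,\nabla\varphi\rangle\,d\nu=\int\langle v,\nabla(F\varphi)\rangle\,d\nu\ge0 . \]
A bounded Borel $f\ge0$ is a limit of such functions in $L^1$ of the image of $\nu|_{\operatorname{supp}\varphi}$ under $\Phi$, which concludes the proof.
\end{proof}

Let now $X$ be random, with a locally Lipschitz density $\rho$ with respect to $\nu$. We measure the regularity of $\rho$ by
\[ J=\int\rho^{\uparrow}d\nu,\qquad \rho^\uparrow(X)=\max_{v\in\calR_X}\langle v,\nabla\rho(X)\rangle_+ , \]
and we assume that $J<\infty$. This holds if $\rho$ has compact support. It also holds for the Wishart law with $n\ge d$ degrees of freedom and scale matrix $\Sigma$, for which $\rho\propto\det(X)^{n/2}e^{-\tr(\Sigma^{-1}X)/2}$. Indeed, $\rho^\uparrow\le n\rho/2$ in this case, so that $J\le n/2$.

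\begin{theorem}[Linear or lossy]\label{thm:loss}
For every feature map $\Phi$, every real Borel function $\psi$ and every $r>0$,
\[ \Prob\big(X\in\calA,\ |\psi(\Phi(X))-\log\det X|\le r\big)\le 2rJ . \]
Consequently,
\[ \mathbb{E}\,|\psi(\Phi(X))-\log\det X|\ge\frac{\Prob(X\in\calA)^2}{4J}. \]
\end{theorem}

\begin{proof}
Let $S$ be the preimage under $\Phi$ of a Borel set, and let $\zeta:\R\to[0,M]$ be Lipschitz. By Proposition~\ref{prop:field}, $1_Sv$ is compressive. We test it with $\xi_k\,\rho\,\zeta(\log\det)$, where $\xi_k=\min\{1,(2-\delta_{\mathrm{AI}}(I,\cdot)/k)_+\}$. The term containing $\nabla\xi_k$ is at most $M/k$, and $\langle v,\nabla\log\det\rangle=1_\calA$ a.e. Letting $k\to\infty$ gives
\begin{equation}\label{eq:master}
-\int_{S\cap\calA}\zeta'(\log\det X)\,\rho\,d\nu\le M\int_S\rho^\uparrow d\nu .
\end{equation}
Assume first that $\psi$ takes countably many values. For each value $z$, take $S=\{\psi\circ\Phi=z\}$, and let $\zeta$ decrease from $2r$ to $0$ with slope $-1$ on $[z-r,z+r]$. Summing \eqref{eq:master} over $z$ proves the first inequality. For a general $\psi$, round it to a multiple of $\eta$, replace $r$ by $r+\eta$, and let $\eta\to0$. Finally, the expected error is at least $\int_0^\infty(\Prob(X\in\calA)-2rJ)_+\,dr$.
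\end{proof}

The integration by parts in \eqref{eq:master} is modeled on the van Trees inequality \cite{gill}. The constant $2$ is optimal: for $d=1$ and $\rho$ unimodal, $J=\max\rho$, and guessing a mode interior to $\calA$ saturates the bound as $r\to0$.

In other words, a network that preserves its input collapses, whatever its weights. For Wishart inputs, if some decoder recovers $\log\det X$ with mean error $\eta$, then $\Phi$ agrees with one invertible congruence with probability at least $1-\sqrt{2n\eta}$. The next result shows that accurate classification can force an exact collapse.

\begin{proposition}\label{prop:collapse}
Let $q$ be a $C^1$ function with $q(X_0)=0$, whose Euclidean gradient at $X_0$ is positive definite, and let $X_1\succ X_0$. There are a compact neighborhood $U$ of $X_0$ and a constant $c>0$ with the following property. If a network $\phi=f\circ\Phi$, with $f$ any Borel $\{0,1\}$-valued function, satisfies
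\[ \nu\big(U\cap\{\phi\ne1_{\{q>0\}}\}\big)<c, \]
then $\calL$ contains every $X\succeq X_1$.
\end{proposition}

\begin{proof}
Choose $U\subseteq\{X\preceq X_1\}$ and $a>0$ such that $\langle v,\nabla q\rangle\ge a$ for all $X\in U$ and $v\in\calR_X$. Let $\chi\le1$ be a test function supported in $U$ and equal to $1$ near $X_0$. Since $\nabla q\neq0$ on $U$, there are $c_1,c_2>0$ such that, for small $r$,
\[ \int_{\{0<q<r\}}\chi\,d\nu\ge c_1r,\quad \nu(U\cap\{0<q<r\})\le c_2r . \]
Suppose that $X_1\notin\calL$, so that $U\subseteq\calA$, and let $\eta$ be the misclassified volume in $U$. Testing the compressive field $\phi\,v$ with $\chi\min\{r,(r-q)_+\}$ gives
\[ a(c_1r-\eta)\le r\,\|\nabla\chi\|_\infty\,(\eta+c_2r). \]
Fix a small $r$ with $rc_2\|\nabla\chi\|_\infty\le ac_1/2$. This yields a positive lower bound $c$ on $\eta$ that does not depend on the network.
\end{proof}

\section{Model expressivity with one spare degree of freedom}\label{sec:univ}

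We now show that one rank-one direction is all that the network needs to give up. Throughout this section, $d\ge2$ and $0\le\alpha<1$. The idea is to move the data very close to the identity matrix, where congruences provide the missing biases.

A \emph{block} is a finite composition of invertible congruences and copies of $g$. Given a compact set $\calK\subset\Spd(d)$, a continuous map $F:\calK\to\Sym(d)$ is \emph{reachable} if there are blocks $\Phi_k$ and positive numbers $t_k\to0$ such that
\begin{equation}\label{eq:reach}
\Phi_k=I+t_kF+o(t_k)\quad\text{uniformly on }\calK .
\end{equation}
Uniform limits of reachable maps are reachable. A continuous map $\Psi$ from a subspace of $\Sym(d)$ to itself is \emph{admissible} if $\Psi\circ F$ is reachable whenever $F$ is reachable and takes its values in that subspace. Admissibility is preserved by composition and by locally uniform limits.

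\begin{lemma}\label{lem:basic}
The following maps are admissible on $\Sym(d)$:
\begin{itemize}
\item $A\mapsto cQAQ^\top+B$, for $c>0$, $Q$ orthogonal and $B$ symmetric;
\item the matrix function $R$ associated with $x\mapsto\max\{x,\alpha x\}$;
\item $N_u:A\mapsto A+(1-\alpha)(-u^\top Au)_+\,uu^\top$, for $\|u\|=1$.
\end{itemize}
\end{lemma}

\begin{proof}
The factor $c$ is obtained by rescaling $t_k$, and the map $A\mapsto QAQ^\top+B$ by a congruence with $(I+t_kB/2)Q$. For $R$, note that $\epsilon^{-1}g(\epsilon(I+tA))=I+tR(A)$. Finally, let $\Pi=I-uu^\top$. As $s\to\infty$, one eigenpair of $A+s\Pi$ tends to $(u^\top Au,u)$, and the other eigenvalues tend to $+\infty$. Thus $R(A+s\Pi)-s\Pi\to N_u(A)$, locally uniformly in $A$.
\end{proof}

We write $(Z,b,a)$ for the matrix $\left(\begin{smallmatrix}Z&b\\ b^\top&a\end{smallmatrix}\right)$, with $a\in\R$. Our computations take place in the space
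\[ H=\begin{cases}\{A\in\Sym(d):A_{dd}=0\}&\text{if }\alpha=0,\\ \Sym(d)&\text{if }\alpha>0,\end{cases} \]
with the Frobenius inner product. Its dimension $m$ is at least $2$. For $E,E'\in H$, we denote by $E\otimes E'$ the operator $A\mapsto\tr(E'A)\,E$. The next proof builds rotations from many small projections. This classical device is also used in \cite{goujon} for Euclidean networks of unrestricted width.

\begin{lemma}\label{lem:affine}
Every affine map of $H$ with positive determinant is admissible. So is the map $A\mapsto A+(-\tr(EA))_+E$, for some $E\in H$ with $0<\|E\|_F<1$.
\end{lemma}

\begin{proof}
Let $\fw$ be the set of linear operators $M$ on $H$ such that $e^{tM}$ is admissible for all $t\ge0$. By the Lie product and commutator formulas, $\fw$ is a closed convex cone and $\fg=\fw\cap(-\fw)$ is a Lie algebra. It contains $\Id$. Translations are admissible, and exponentials generate the linear maps with positive determinant. For the first claim, it thus suffices to prove that $\fg$ contains all operators.

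\emph{Case $\alpha>0$.} The second claim holds for $N_u$, with $E=\sqrt{1-\alpha}\,uu^\top$. We next check that all invertible congruences are admissible. Given $W$, choose $c$ so large that $S=(cI-\alpha WW^\top)/(1-\alpha)\succ WW^\top$. Conjugating $g$ by the congruence with $\sqrt\epsilon\,S^{-1/2}$ gives a block that maps every $Y\preceq S$ to $\alpha Y+(1-\alpha)S$. For $\Phi_k$ as in \eqref{eq:reach} and $k$ large, it maps $W\Phi_kW^\top$ to $cI+\alpha t_kWFW^\top+o(t_k)$. It remains to divide by $c$.

Let $\Theta=\operatorname{diag}(1,\dots,1,-\theta)$, with $\theta>0$. As $s\to\infty$, the admissible map $A\mapsto R(s\Theta+A)-sR(\Theta)$ tends to the derivative of $R$ at $\Theta$. This derivative multiplies each entry by a divided difference \cite[Sec.~V.3]{bhatia}, and equals
\[ (Z,b,a)\mapsto(Z,\beta b,\alpha a),\qquad\beta=\frac{1+\alpha\theta}{1+\theta}. \]
After a diagonal congruence, we obtain $(Z,b,a)\mapsto(Z,b,\alpha\beta^{-2}a)$. The factor $\alpha\beta^{-2}$ ranges over $(\alpha,1/\alpha)$, so that $e_de_d^\top\otimes e_de_d^\top\in\fg$. Conjugating by congruences gives $zz^\top\otimes xx^\top\in\fg$ whenever $x^\top z=1$, and then for all $x,z$ by scaling and continuity. These operators span all operators on $H$.

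\emph{Case $\alpha=0$.} The orthogonal projection
\[ P_u(A)=A-(u^\top Au)uu^\top=\lim_{s\to\infty}N_u(A-suu^\top) \]
is admissible, and $P=P_{e_d}$ has range $H$. Let $u=\sin\theta\,e_1+\cos\theta\,e_d$ with $0<\theta<\pi/2$, and let $E=P(uu^\top)$, so that $\|E\|_F^2=1-\cos^4\theta$. On $H$, the map $P\circ N_u$ proves the second claim, and $PP_u=\Id-E\otimes E$. As $\theta\to0$, $E/\|E\|_F$ tends to $E_0=(e_1e_d^\top+e_de_1^\top)/\sqrt2$. Set $\pi_0=E_0\otimes E_0$. The power of $PP_u$ with exponent $\lfloor t/\|E\|_F^2\rfloor$ tends to $e^{-t\pi_0}$. Hence $-\pi_0\in\fw$.

For $z\in\R^{d-1}$, let $\Omega=\left(\begin{smallmatrix}0&z\\-z^\top&0\end{smallmatrix}\right)$. For every real $t$, the $k$-th power of $A\mapsto P(e^{t\Omega/k}Ae^{-t\Omega/k})$ tends to $e^{t\Lambda_z}$ on $H$, where $\Lambda_zA=P(\Omega A-A\Omega)$. Thus $\fg$ contains the skew-adjoint operators
\[ \Lambda_z(Z,b,0)=(zb^\top+bz^\top,\,-Zz,\,0). \]
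We claim that their only nonzero common invariant subspace is $H$. For $d=2$, they generate the rotations of a plane. For $d\ge3$, the operator $\sum_i\Lambda_{e_i}^2$ multiplies $Z$ by $-2$ and $b$ by $-d$, so an invariant subspace splits along these two components. If it is nonzero, it contains some $(0,b,0)\ne0$, after applying a suitable $\Lambda_z$ if necessary. It then contains
\[ -\Lambda_b\Lambda_z(0,b,0)=(0,(\|b\|^2I+bb^\top)z,0) \]
for all $z$. It therefore contains all vectors $(0,b',0)$ and their images under the $\Lambda_z$, which together span $H$.

Let $\Gamma$ be the closure of the group generated by the $e^{t\Lambda_z}$. It is a compact group of admissible isometries, so the convex hull $C$ of $\{\gamma\pi_0\gamma^{-1}:\gamma\in\Gamma\}$ lies in $-\fw$. The Haar average of $\gamma\pi_0\gamma^{-1}$ is self-adjoint, has unit trace and commutes with $\Gamma$. By the claim, it equals $\Id/m$. As the barycenter of a measure with full support on the orbit, it lies in the relative interior of $C$. Hence $(1+\kappa)\Id/m-\kappa\pi_0\in C$ for some $\kappa>0$. Since $\Id\in\fg$, we get $\pi_0\in\fw$, and so $\pi_0\in\fg$.

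For $M\in\fg$, the operator $M\pi_0$ is a linear combination of $\pi_0$, $[\pi_0,M]$ and $[\pi_0,[\pi_0,M]]$. Thus $A\otimes E_0\in\fg$ for every $A$ in the subspace $\fg E_0$. This subspace contains $E_0$. It is invariant under $\fg$, because
\[ [M,A\otimes E_0]\,E_0=MA-\tr\big(E_0\,M(E_0)\big)A . \]
By the claim, it equals $H$. The same argument, applied to the adjoints of the elements of $\fg$, shows that $E_0\otimes A'\in\fg$ for all $A'\in H$. Finally,
\[ A\otimes A'=[A\otimes E_0,E_0\otimes A']+\tr(AA')\,\pi_0\in\fg , \]
and these operators span all operators on $H$.
\end{proof}

We have thus recovered the layers of a leaky ReLU network on $H$, even when $\alpha=0$. The next lemma is a variant of the $L^p$ universality of such networks \cite{cai}. We give a proof through additive coupling layers \cite{dinh}, since we need a fixed slope and an arbitrary measure.

\begin{lemma}\label{lem:measure}
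Let $\mu'$ be a finite Borel measure on $H$, let $T:H\to H$ be Borel, and let $\eta>0$. There is an admissible $\Psi$ with $\mu'(\|\Psi-T\|_F>\eta)<\eta$.
\end{lemma}

\begin{proof}
Use orthonormal coordinates $x_1,\dots,x_m$, with first axis along $E$. The nonlinear map $N$ of Lemma~\ref{lem:affine} multiplies $x_1$ by $\kappa=1-\|E\|_F^2$ when $x_1<0$. Its inverse is admissible: conjugate $N$ by the sign change of $x_1$ and $x_2$, and divide $x_1$ by $\kappa$. If the linear map $S$ adds $cx_1$ to $x_2$, then $N^{-1}SNS^{-1}$ adds $c(1-\kappa)(-x_1)_+$ to $x_2$, for any $c\in\R$. Conjugating by affine maps and composing, we can add to any coordinate a linear combination of positive parts of affine functions of the other coordinates. Such combinations approximate every continuous function locally uniformly \cite{leshno}. Hence adding to one coordinate a continuous function of the others is admissible.

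By Lusin's theorem and the Tietze extension theorem, we may assume that $T$ is continuous. Take a large cube and a fine grid on it whose hyperplanes are $\mu'$-null. Shrink all cells slightly about their centers, by a common ratio. This gives finitely many disjoint closed boxes $Q_i$ that miss less than $\eta$ of the mass, and points $z_i$ with $\|T-z_i\|_F<\eta/2$ on $Q_i$. We may assume that the $z_i$ have distinct second coordinates.

We now translate the boxes in three steps. First, adding a function of $(x_2,\dots,x_m)$ to $x_1$ makes their $x_1$-ranges disjoint. Second, adding functions of $x_1$ to $x_2,\dots,x_m$ shifts these coordinates of the $i$-th box by those of $sz_i$. For $s$ large, the $x_2$-ranges are then disjoint. Third, adding a function of $x_2$ to $x_1$ makes the total translation of $Q_i$ equal to $sz_i$. After division by $s$, we obtain the map $x\mapsto z_i+x/s$ on $Q_i$, and we take $s$ large.
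\end{proof}

\begin{theorem}\label{thm:univ}
Let $d\ge2$, let $\mu$ be any Borel probability measure on $\Spd(d)$, and let $y$ be a Borel labeling. Then $y$ is attainable under $\mu$, with square weights, in each of the following cases:
\begin{itemize}
\item[(a)] $\alpha=0$, and there is $w\ne0$ such that $y(X+tww^\top)=y(X)$ for all $X\in\Spd(d)$ and $t\ge0$;
\item[(b)] $0<\alpha<1$.
\end{itemize}
\end{theorem}

\begin{proof}
We first construct a map $F_0:\Spd(d)\to H$ that is reachable on every compact set and separates the classes on a set of full measure. In case (b), take $F_0(X)=X$. It is reachable because $g(tX)=(1-\alpha)\epsilon I+\alpha tX$ for small $t$.

In case (a), we may assume after a congruence that $w=e_1$. Write $X=U\Delta U^\top$, with $U$ unit upper triangular and $\Delta$ diagonal, and set
\[ F_0(X)=X-\Delta . \]
Let $Z_i$ be the principal submatrix of $X$ on the indices $i,\dots,d$. Then $\Delta_{ii}=1/(Z_i^{-1})_{11}$. In particular, $\Delta_{dd}=X_{dd}$, and $F_0(X)\in H$.

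To see that $F_0$ is reachable, fix $c>0$. Let $V$ be diagonal, with $V_{ii}=\sqrt{\epsilon/c}$, and let its other diagonal entries tend to infinity. Then $(VXV)^{-1}\to(c/\epsilon)(X^{-1})_{ii}\,e_ie_i^\top$. Only one eigenvalue of $VXV$ stays bounded, and its eigenvector tends to $e_i$. The block $V^{-1}g(VXV)V^{-1}$ thus tends locally uniformly to
\[ T_i(X)=X+\big(c-1/(X^{-1})_{ii}\big)_+\,e_ie_i^\top . \]
When the first $i-1$ diagonal entries of $X$ tend to infinity, $1/(X^{-1})_{ii}$ tends to $\Delta_{ii}$. Therefore, as $c\to\infty$,
\[ T_d\circ\dots\circ T_1(X)=cI+F_0(X)+o(1) \]
locally uniformly. Dividing by $c$ and approximating the $T_i$ by blocks gives \eqref{eq:reach}.

A congruence with a unit upper triangular matrix $U'$ fixes $e_1e_1^\top$ and adds $U'_{i,i+1}$ to $U_{i,i+1}$. The law of $U_{i,i+1}$ has at most countably many atoms. After such a congruence, we may thus assume that $\mu$-a.e.\ $X$ satisfies $U_{i,i+1}\ne0$ for all $i<d$. Let $X$ be such a matrix, and suppose that $F_0(X')=F_0(X)$, so that $X'-X$ is diagonal. Assume that its last nonzero diagonal entry, $t$, has index $i+1\ge2$. If $b$ is the part of the $i$-th column of $X$ below the diagonal, then
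\[ F_0(X)_{ii}=b^\top Z_{i+1}^{-1}b,\qquad (Z_{i+1}^{-1}b)_1=U_{i,i+1}. \]
The Sherman--Morrison formula gives
\[ F_0(X)_{ii}-F_0(X')_{ii}=\frac{t\,U_{i,i+1}^2}{1+t(Z_{i+1}^{-1})_{11}}\ne0, \]
a contradiction. Hence $X'-X\in\R e_1e_1^\top$, and $y(X')=y(X)$.

In both cases, given $\eta>0$, we can therefore choose compact sets $\calK_j\subseteq y^{-1}(j)$ whose images under $F_0$ are disjoint and whose union $\calK$ has measure at least $1-\eta$. Fix distinct unit vectors $A_1,\dots,A_K\in H$, and take $\eta$ smaller than half their mutual distances. Apply Lemma~\ref{lem:measure} to the image of $\mu|_\calK$ under $F_0$, with $T=A_j$ on $F_0(\calK_j)$. The map $\Psi\circ F_0$ is reachable, so $t_k^{-1}\log\Phi_k\to\Psi\circ F_0$ uniformly on $\calK$ for some blocks $\Phi_k$. For $k$ large, the index maximizing $\tr(A_j\log\Phi_k)$ equals $y$ outside a set of measure at most $2\eta$. Finally, $c\Phi_k=g(c\Phi_k)$ on $\calK$ for $c$ large. The latter is a feature map, and the term $(\log c)I$ in its logarithm is absorbed by the scalars $c_j$.
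\end{proof}

\begin{corollary}\label{cor:norm}
Let $d\ge2$ and $\alpha=0$. Every Borel labeling is attainable if $\mu$ is concentrated on a finite set, on the correlation matrices, on the matrices of unit trace, or on those of unit determinant.
\end{corollary}

\begin{proof}
For a suitable $w$, each of these sets meets every line $X+\R ww^\top$ at most once. Extend the labeling from this set by making it constant along these lines, with a fixed label on the remaining lines. The extension is Borel, as the set is $\sigma$-compact, and Theorem~\ref{thm:univ}(a) applies.
\end{proof}

\begin{remark}
The weights in Theorem~\ref{thm:univ} can be chosen with condition numbers arbitrarily close to $1$. Indeed, a weight with polar decomposition $QS$ can be spread over several layers: a large multiple of $I$, then $k$ factors $S^{1/k}$, then a small multiple of $Q$. On a compact set, the intermediate activations act as the identity.
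\end{remark}

\section{Interaction with the final classifier}\label{sec:class}

We return to $\alpha=0$. On $\calA$, the results of Section~\ref{sec:loss} hold for every classifier. On $\calL$, the classifier only receives a congruence of the input. We now combine these two facts.

A binary classifier has \emph{order at most $k$} if every ray $\{sY:s>0\}$ splits, up to finitely many points, into at most $k$ intervals on which it is constant. LogEig classifiers have order at most $2$, since their scores are affine in $\log s$. The same bound holds for the minimum-distance classifier \cite{barachant} with four of the five distances compared in \cite{oswald}. The difference of squared distances to two prototypes is affine in $\log s$ (affine-invariant and log-Euclidean), in $\sqrt s$ (Bures--Wasserstein) or in $s$ (Euclidean). For the Stein divergence, it has the sign of a polynomial in $s$ of degree at most $d$, so the order is at most $d+1$.

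\begin{proposition}\label{prop:chance}
Let $X$ be as in Theorem~\ref{thm:loss}, let $\tau>0$, and let $y(X)=(-1)^{\lfloor\tau^{-1}\log\det X\rfloor}$. For every feature map $\Phi$ and every Borel $\{\pm1\}$-valued classifier $f$ of order at most $k$,
\[ \Prob\big(f(\Phi(X))=y(X)\big)\le\frac12+\frac{(k+1)\tau J}{2}. \]
\end{proposition}

\begin{proof}
With $\phi=f\circ\Phi$, we must show that $\int\phi y\rho\,d\nu\le(k+1)\tau J$. View $y$ as a function of $t=\log\det X$, and let $\zeta_\pm:\R\to[0,\tau]$ be the triangular waves with $\zeta_\pm'=\mp y$. Applying \eqref{eq:master} to $\zeta_\pm$ and $S=\{\phi=\pm1\}$, and adding, we get $\int_\calA\phi y\rho\,d\nu\le\tau J$.

Write $X=e^{t/d}Y$, with $\det Y=1$. By scale invariance, $\nu$ is the product of $dt$ and a measure in $Y$. Since $X/d$ is an average of $d$ elements of $\calR_X$, we have $\partial_t\rho\le\rho^\uparrow$ a.e. On almost every ray, $\rho$ is integrable, so that $\rho(a)\le\int_{-\infty}^a\rho^\uparrow dt$ for all $a$. Integrating by parts,
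\[ \pm\int_a^by\rho\,dt\le\tau\rho(a)+\tau\int_a^b\rho^\uparrow dt\le\tau\int_\R\rho^\uparrow dt . \]
A ray meets $\calL$ in an interval, on which $\Phi$ is linear. It splits into at most $k$ intervals on which $\phi$ is constant. Summing over them and integrating over $Y$ gives $\int_\calL\phi y\rho\,d\nu\le k\tau J$.
\end{proof}

For Wishart inputs and a LogEig classifier, the accuracy is thus at most $1/2+3n\tau/4$, at any depth. These labels oscillate, but the obstruction already appears for the simplest decision boundaries, for which we can describe it exactly.

\begin{theorem}\label{thm:half}
Let $d\ge2$, and let $\mu$ have an a.e.\ positive density. Let $G\in\Sym(d)$ and $c\in\R$ be such that the binary labeling $y=1_{\{\tr(GX)>c\}}$ is not constant. Then $y$ is attainable under $\mu$ if and only if $G$ is not definite.
\end{theorem}

\begin{proof}
If $G$ is not definite, then $w^\top Gw=0$ for some $w\ne0$, and Theorem~\ref{thm:univ}(a) applies. If $G$ is definite, we may assume that $y=1_{\{\tr X>1\}}$, after a congruence and possibly an exchange of the classes. Suppose that $y$ is attainable, and choose networks $\phi_k$ whose errors are summable. For a.e.\ $X$, we then have $\phi_k(X)=y(X)$ for all large $k$.

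\emph{Step 1: the networks collapse.} Let $\eta>0$ and $i\in\{1,2\}$. Apply Proposition~\ref{prop:collapse} with $q=\tr X-1$, $X_1=e_ie_i^\top+\eta I$ and $X_0=X_1/\tr X_1$. For $k$ large, both matrices $e_ie_i^\top+\eta I$ lie in the linear region of $\phi_k$. All layers are then square, and all diagonal entries of the matrices $B_\ell$ in \eqref{eq:L} are at most $\eta$. Hence $B_\ell\preceq d\eta I$. Since $\eta$ is arbitrary, every $X$ lies in the linear region for $k$ large. There, $\phi_k(X)$ is determined by the sign of a function
\[ F_k(X)=\tr\big(A_k\log(V_kXV_k^\top)\big)+c_k , \]
where $V_k$ now denotes the product of all the weights of $\phi_k$.

\emph{Step 2: the scores converge.} We have $F_k(sX)=F_k(X)+\tr(A_k)\log s$. For a.e.\ $X$, the predictions at $sX$ are eventually correct for a.e.\ $s>0$. This forces $\tr A_k>0$ for $k$ large, and we rescale $F_k$ so that $\tr A_k=1$. The sign of $F_k(sX)$ then changes at $s=e^{-F_k(X)}$, and the label changes at $s=1/\tr X$. Therefore $F_k(X)\to\log\tr X$ a.e.

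\emph{Step 3: this limit is impossible.} Let $S_k$ be the multiple of $(V_k^\top V_k)^{-1}$ with unit trace. Since $V_kS_kV_k^\top$ is a multiple of $I$, the derivative of $F_k$ in the direction $S_k$ has the form $\tr(C_kX^{-1})$, with $C_k$ symmetric. Thus
\[ F_k(X+S_k)-F_k(X)=\int_0^1\tr\big(C_k(X+rS_k)^{-1}\big)\,dr . \]
By Step 2 and translation invariance, the left-hand side tends to $\log(1+1/\tr X)$ locally in Lebesgue measure. Along a subsequence, it converges a.e., $S_k\to S\succeq0$, and $(C_k,1)/(1+\|C_k\|_F)\to(C,\kappa)\ne(0,0)$. By continuity, for all $X\in\Spd(d)$,
\[ \kappa\log\Big(1+\frac1{\tr X}\Big)=\int_0^1\tr\big(C(X+rS)^{-1}\big)\,dr . \]
Take $X=sY^{-1}$, multiply by $s$, and let $s\to\infty$. We get $\kappa/\tr(Y^{-1})=\tr(CY)$ for all $Y\in\Spd(d)$. Since $d\ge2$, the left-hand side tends to $0$ as $Y\to ww^\top$. Hence $w^\top Cw=0$ for all $w$, so that $C=0$ and then $\kappa=0$, a contradiction.
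\end{proof}

This settles the standard statistical model, in which the inputs are the scatter matrices of two centered Gaussian signals.

\begin{corollary}\label{cor:wishart}
Consider two equally likely Wishart classes on $\Spd(d)$, with $n\ge d\ge2$ degrees of freedom and scale matrices $\Sigma_1\ne\Sigma_2$. The infimum of the error probability over all networks with a LogEig classifier equals the Bayes risk if and only if $\Sigma_1-\Sigma_2$ is not definite.
\end{corollary}

\begin{proof}
Let $\rho_1,\rho_2$ be the class densities. The Bayes rule is a nonconstant threshold on $\tr(GX)$, with $G=\Sigma_1^{-1}-\Sigma_2^{-1}$. This matrix is definite exactly when $\Sigma_1-\Sigma_2$ is. The excess risk of a network is the integral of $|\rho_1-\rho_2|/2$ over the set where it differs from the Bayes rule. We conclude by Theorem~\ref{thm:half}, with $d\mu\propto|\rho_1-\rho_2|\,d\nu$.
\end{proof}

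Table~\ref{tab:sum} summarizes the results. Its first column follows from \cite[Prop.~2]{oswald}: with semi-orthogonal weights, $\Phi$ is linear on $\{X\succeq\epsilon I\}$. The points $\epsilon I$, $2\epsilon I$ and $3\epsilon I$ then cannot receive alternating labels.

\begin{table}[t]
\centering
\begin{tabular}{lccc}
\toprule
Weights & Semi-orth. & Full rank & Full rank\\
Activation & $0\le\alpha<1$ & $\alpha=0$ & $0<\alpha<1$\\
\midrule
Finite datasets & No & Yes & Yes\\
Invariant along some $ww^\top$ & No & Yes & Yes\\
Arbitrary & No & No & Yes\\
\bottomrule
\end{tabular}
\vspace{3pt}
\caption{Attainability of all labelings of a given type, for $d\ge2$.}
\label{tab:sum}
\end{table}

\section{Conclusion}

The limited expressivity of SPDNet has two separate causes. The orthogonality constraint makes depth useless, as shown in \cite{oswald}. Without it, the ReEig layers still erase one degree of freedom wherever they act, and no choice of depth or weights avoids this. Once the weights are unconstrained, either normalized inputs or a leaky rectifier make the architecture a universal classifier.

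The lower bounds concern the sequential architecture \eqref{eq:arch}, and do not cover skip connections, parallel branches or layers that increase the dimension. The constructions of Section~\ref{sec:univ} come with no bound on the depth or the margin, and do not address training. Estimating these quantities, and the size of the gap in Corollary~\ref{cor:wishart}, remains open.

\end{document}
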